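# Matrix-valued distributed stochastic optimization with convex constraints: the exact leading constant for almost every smooth strongly convex problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We minimize an average of $N$ smooth, strongly convex stochastic functions of a matrix variable over a gossip network. The convex inequality and affine equality constraints satisfy Slater's condition, may differ between agents, and are accessed only through gradients of smooth penalties. For common constraints, Xia et al. (2023) stated an error bound of order $(\bar\sigma^2/N+\chi_2)/(\mu K)$ after $K$ rounds, where $\chi_2$ does not decrease with $N$. We first give a finite-time bound, for noise of bounded variance, in which the constraints cost only $O(K^{-2})$. We then determine the exact leading constant, assuming also mean-square continuous noise and a global error bound (automatic for bounded feasible sets). For almost every linear perturbation of the objective, each agent attains the expected objective error $(\mathrm{tr}(\Gamma\Sigma)/2+o(1))/(NK)$, where $\Sigma$ is the noise covariance and $\Gamma$ is the sensitivity of the solution. No second derivative, active manifold, or projection is required. If the noise is mean-square Lipschitz, a local minimax bound shows that even a centralized estimator cannot improve this constant.

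**Key words:** Distributed optimization; Matrix-valued optimization; Stochastic optimization; Penalty method; Gossip model; Asymptotic efficiency

## 1 Introduction

### 1.1 Distributed stochastic optimization

In distributed stochastic optimization, $N$ agents sample their own data and exchange information with their neighbors. For a $\mu$-strongly convex objective and noise variance $\bar\sigma^2$, a processor holding the samples of all $K$ rounds has a worst-case error of order $\bar\sigma^2/(\mu NK)$. Without constraints, gossip methods reach this order (Koloskova et al., 2019; Pu and Nedić, 2021).

Scaman et al. (2017) determined the dependence on the condition number $\kappa$ and the spectral gap $p$ for exact oracles. In the stochastic case, Sun and Yuan (2026) reach accuracy $\epsilon$ in $\tilde O\big((\bar\sigma^2/(\mu N\epsilon)+\sqrt{\kappa/p})\ln(1/\epsilon)\big)$ rounds.

### 1.2 Constraints and penalty methods

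Penalties are useful when projections are costly, or when no agent knows the whole feasible set. Towfic and Sayed (2013) used them for stochastic problems over networks. With exact gradients, increasing gains give $O(K^{-2})$ rates for structured strongly convex problems (Li et al., 2017; Tran-Dinh, 2017). Chen et al. (2024) treated general convex penalties under error bounds.

Xia et al. (2023) combined the penalty $(g+|g|)^2+h^2$ with stochastic gradients and gossip. Their main result, Theorem 3, has the leading term

$$O\!\left(\frac{\bar\sigma^2/N+\chi_2}{\mu K}\right),\tag{1}$$

where $\chi_2$ depends on gradient bounds and penalty gains. (We read their bound for the average of the local objectives, in agreement with the factor $1/N$ in their inequality (12).) Their Remark 1 attributes $\chi_2$ to the constraints. The bound does not control infeasibility.

### 1.3 Asymptotic efficiency

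A finer question is the best coefficient of $1/(NK)$ for a given problem. A method attaining it is called asymptotically efficient. Without constraints, iterate averaging is efficient under second-order smoothness (Polyak and Juditsky, 1992), also over networks (Bianchi et al., 2013).

Duchi and Ruan (2021) found the local minimax bound for smooth nondegenerate constraints, and attained it by identifying the active constraints and taking Riemannian steps. Davis et al. (2024) proved efficiency of the averaged projected stochastic gradient method when the solution lies on a smooth active manifold with suitable regularity. Zhao et al. (2022) analyzed distributed dual averaging with linear constraints. These constrained methods solve subproblems over the feasible set exactly, and their analyses use a smooth structure near the solution. For general convex sets, such a structure can be absent for a set of objectives of positive measure (Example 2).

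### 1.4 Goal and contributions

We consider

$$\min\ f(X)=\frac1N\sum_{i=1}^N f_i(X)\quad\text{s.t.}\quad g_i(X)\le0,\ \ h_i(X)=0,\ \ i=1,\dots,N,\tag{2}$$

where $X\in\mathbb R^{n\times m}$ and $f_i(X)=\mathbb E F_i(X,\xi_i)$. Xia et al. (2023) study the case $g_i=g$, $h_i=h$. We work with smooth strongly convex objectives, smooth convex penalties, bounded variance, and Slater's condition (Assumption 1). The contributions are as follows:

1. A finite-time bound controls the objective error, the distance to the solution, and the infeasibility at every agent. Its only term of order $1/K$ is $\bar\sigma^2/(\mu NK)$ (Theorem 1).

2. The main result adds mean-square continuity of the noise and a global error bound (Assumption 2). For almost every linear perturbation of the objective, it replaces (1) by the exact term $\mathrm{tr}(\Gamma\Sigma)/(2NK)\le\bar\sigma^2/(2\mu NK)$. If the objectives are twice differentiable at the solution, the agents match an ideal centralized estimator with no exceptional set (Theorem 2).

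3. For mean-square Lipschitz noise, this constant is a local minimax lower bound for all estimators (Theorem 3).

Theorem 1 combines known tools, credited where they are used. The new steps are a dilation of the objective, which shrinks the noise while preserving the curvature bounds, and a linearization that uses only differentiability of Lipschitz maps at one point. To our knowledge, efficiency of a stochastic gradient method over general convex sets is new even for a single agent.

## 2 Preliminaries

### 2.1 Notations

Matrices carry the inner product $\langle X,Y\rangle=\mathrm{tr}(X^{\mathrm T}Y)$ and the Frobenius norm $\|\cdot\|$. Derivatives and covariances are linear operators on $\mathbb R^{n\times m}$. For a random matrix, $\|Z\|_a=(\mathbb E\|Z\|^a)^{1/a}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The feasible set of (2) is $S$, the solution is $X^*$, and $f^*=f(X^*)$.

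Bold letters denote stacks $\mathbf X=(X_1,\dots,X_N)$, with mean $\bar X$ and inner product $N^{-1}\sum_i\langle X_i,Y_i\rangle$. We put $\mathbf X^*=(X^*,\dots,X^*)$. An $N\times N$ matrix acts on a stack blockwise, and $J=\mathbf 1\mathbf 1^{\mathrm T}/N$.

### 2.2 Solution map of a matrix-valued problem

In this subsection, $S$ is nonempty, closed, and convex, and each $f_i$ is $L$-smooth and $\mu$-strongly convex.

**Definition 1** (Solution map) $\psi(V)=\arg\min_{X\in S}\{f(X)+\langle V,X\rangle\}$. Thus $\psi(0)=X^*$.

**Definition 2** (Regularity) The problem is *regular* if $\psi$ and all the maps $\nabla f_i\circ\psi$ are differentiable at $0$. In that case, $\Gamma=-D\psi(0)$.

**Lemma 1** The following statements hold:

(1) Let $\tilde f$ be differentiable and $\mu$-strongly convex, with minimizer $X^\circ$ on $S$. Put $\Delta=\nabla\tilde f(\psi(V))-\nabla f(\psi(V))-V$. Then
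$$\|X^\circ-\psi(V)\|\le\|\Delta\|/\mu,\qquad 0\le\tilde f(\psi(V))-\tilde f(X^\circ)\le\|\Delta\|^2/(2\mu).$$

(2) The map $\psi$ is $1/\mu$-Lipschitz. For Lebesgue-almost every $V_0$, adding $\langle V_0,\cdot\rangle$ to all local objectives gives a regular problem.

(3) $\min_S\{f+\langle V,\cdot\rangle\}=f^*+\int_0^1\langle V,\psi(tV)\rangle\,dt$.

(4) $f(X)+\|\nabla f(X^*)\|\,\mathrm{dist}(X,S)\ge f^*$ for all $X$.

**Proof** Optimality of $\psi(V)$ gives $\langle\nabla\tilde f(\psi(V))-\Delta,X^\circ-\psi(V)\rangle\ge0$. With $d=\|X^\circ-\psi(V)\|$, strong convexity yields
$$\tfrac\mu2d^2\le\tilde f(\psi(V))-\tilde f(X^\circ)\le\|\Delta\|d-\tfrac\mu2d^2,$$
which proves (1). Taking $\tilde f=f+\langle V',\cdot\rangle$ gives the Lipschitz bound. Rademacher's theorem, applied to $\psi$ and $\nabla f_i\circ\psi$, completes (2).

The minimum in (3) is a concave function of $V$ with the continuous supergradient $\psi(V)$, so (3) follows by integration. For (4), use convexity and $\langle\nabla f(X^*),\mathrm{proj}_S(X)-X^*\rangle\ge0$. ∎

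A regular problem need not have a Hessian at $X^*$. However, its gradients can be linearized along the directions in which the solution moves.

**Lemma 2** Suppose that (a) the problem is regular, or (b) every $\nabla f_i$ is differentiable at $X^*$. Then there are linear maps $H_i$, an orthogonal projector $\Pi$, and a bounded nondecreasing function $\omega$ with $\omega(0+)=0$, such that the remainders
$$r_i(U)=\nabla f_i(X^*+U)-\nabla f_i(X^*)-H_iU$$
and the solution map satisfy, for all $U$ and $V$,
$$\|r_i(U)\|\le L\|\Pi U\|+\|U\|\,\omega(\|U\|),\qquad\|\Pi(\psi(V)-X^*)\|\le\|V\|\,\omega(\|V\|).\tag{3}$$

**Proof** All maps involved are globally Lipschitz, so it suffices to obtain (3) with errors $o(\|U\|)$ and $o(\|V\|)$ near zero. In case (b), take $\Pi=0$ and $H_i=\nabla^2f_i(X^*)$.

In case (a), let $\Pi$ project onto the orthogonal complement of the range of $\Gamma$. The second bound follows from $\Pi\Gamma=0$. Let $\Gamma^+$ be the pseudoinverse, so that $\Gamma\Gamma^+=I-\Pi$, and set $H_i=-D(\nabla f_i\circ\psi)(0)\Gamma^+$. For $V=-\Gamma^+U$,
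$$\psi(V)=X^*+U-\Pi U+o(\|U\|),\qquad\nabla f_i(\psi(V))=\nabla f_i(X^*)+H_iU+o(\|U\|).$$
Since $\nabla f_i$ is $L$-Lipschitz, the first bound follows. ∎

### 2.3 Uniform integrability

A family of nonnegative random variables is called *square-UI* if their squares are uniformly integrable.

**Lemma 3** The following statements hold:

(1) Nonnegative linear combinations of a square-UI family, with bounded total weight, form a square-UI family.

(2) For a square-UI family $\{Z\}$ and $\omega$ as in Lemma 2, $\sup_Z\|Z\,\omega(tZ)\|_2\to0$ as $t\downarrow0$.

(3) Let $\{e\}$ be centered random matrices whose norms are square-UI, and let $\bar e_k$ be the mean of $k$ independent copies of $e$. Then $\{\sqrt k\|\bar e_k\|\}_{e,k}$ is square-UI.

**Proof** Statement (1) follows from Jensen's inequality, because convex hulls preserve uniform integrability. For (2), use
$$\|Z\omega(tZ)\|_2\le a\,\omega(ta)+(\sup\omega)\|Z1_{Z>a}\|_2,$$
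and let $t\to0$, then $a\to\infty$. For (3), split $e$ by truncation into a bounded centered part and a centered part with uniformly small variance. The normalized sums of the first part have bounded fourth moments, and those of the second have uniformly small second moments. ∎

## 3 Problem formulation

Agent $i$ accesses its constraints through the gradient of
$$\Phi_i=(g_i+|g_i|)^2+h_i^2,$$
and we put $\Phi=N^{-1}\sum_i\Phi_i$. The constraints are *shared* if all $\Phi_i$ coincide, and *private* otherwise.

In one *round*, an agent may evaluate $\nabla F_i$ at one point with a fresh sample, evaluate $\nabla\Phi_i$ at one point, and exchange one matrix with its neighbors. This is the cost of one iteration in Xia et al. (2023). The samples $\xi_i(1),\xi_i(2),\dots$ of agent $i$ are copies of $\xi_i$, and all samples are independent. The noise is $\varepsilon_i(X,\xi)=\nabla F_i(X,\xi)-\nabla f_i(X)$.

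**Assumption 1** (1) Each $f_i$ is $L$-smooth and $\mu$-strongly convex; $\kappa=L/\mu$. (2) Each $g_i$ is convex, each $h_i$ is affine, and each $\Phi_i$ is $\ell$-smooth with $\ell>0$. (3) For all $X$, $\mathbb E\varepsilon_i(X,\xi_i)=0$ and $\mathbb E\|\varepsilon_i(X,\xi_i)\|^2\le\sigma_i^2$; $\bar\sigma^2=N^{-1}\sum_i\sigma_i^2$. (4) The gossip matrix $A$ is symmetric and doubly stochastic, and its eigenvalues on $\mathbf 1^\perp$ are at most $1-p$, with $0<p\le1$. (5) Some point satisfies $g_i<0$ and $h_i=0$ for all $i$.

We assume no bound on the objectives or their gradients. The $g_i$ need not be smooth. Indeed, every proper closed convex subset with nonempty interior is covered: its signed distance function gives the 8-smooth penalty $4\,\mathrm{dist}^2(\cdot,S)$.

The exact constant requires one more assumption.

**Assumption 2** (1) Each map $X\mapsto\varepsilon_i(X,\xi_i)$ is continuous in mean square. (2) For some $\gamma$, $\mathrm{dist}(X,S)\le\gamma\sqrt{\Phi(X)}$ for all $X$.

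Item (1) holds for finite datasets with continuously differentiable losses. The second part of the next lemma follows Robinson (1975).

**Lemma 4** Under Assumption 1, there is $\lambda\ge0$ such that
$$f(X)+\lambda\sqrt{\Phi(X)}\ge f^*\quad\text{for all }X.\tag{4}$$
If $S$ is bounded, then item (2) in Assumption 2 holds as well.

**Proof** Slater's condition gives multipliers $u_i\ge0$ and $v_i$ with $f+\sum_i(u_ig_i+v_ih_i)\ge f^*$. The Cauchy–Schwarz inequality then gives (4).

Let $S$ be bounded. Since $\sqrt\Phi$ is convex and vanishes on $S$, it suffices to prove the error bound on the bounded set $\{\mathrm{dist}(X,S)\le1\}$. Let $X'$ be the projection of $X$ onto $\{h_i=0\text{ for all }i\}$. Then $\|X-X'\|\le C\sqrt{\Phi(X)}$. The $g_i$ are Lipschitz on bounded sets, so $a=\max\{0,\max_ig_i(X')\}\le C\sqrt{\Phi(X)}$. If $\max_ig_i=-a_0$ at the Slater point, then moving $X'$ toward that point by the fraction $a/(a+a_0)$ gives a feasible point. ∎

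We lift problem (2) to stacks by setting
$$\mathcal F(\mathbf X)=f(\bar X)+\frac\mu2\|\mathbf X-J\mathbf X\|^2,\qquad\Psi(\mathbf X)=\frac1N\sum_i\Phi_i(X_i)+\vartheta\,\langle\mathbf X,(I-A)\mathbf X\rangle,$$
where
$$(\vartheta,\Lambda)=(0,\ell)\ \text{ for shared constraints},\qquad(\vartheta,\Lambda)=(\ell/p,\,5\ell/p)\ \text{ for private constraints}.$$
The function $\mathcal F$ is $L$-smooth and $\mu$-strongly convex. The function $\Psi$ is convex, nonnegative, and $\Lambda$-smooth, and it vanishes at $\mathbf X^*$. Its gradient can be computed in one round.

## 4 Main results

Section 4.1 selects the penalty gains, and Section 4.2 proves the finite-time bound. Section 4.3 uses that method as a subroutine to attain the exact constant. Section 4.4 gives the lower bound.

### 4.1 Selection of penalty gains

Since $\nabla\Phi(X^*)=0$, no finite gain makes the penalty exact unless $\nabla f(X^*)=0$. We therefore let the gains grow with the available work. Set
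$$\tau=\frac1{4\sqrt\kappa},\qquad\rho=\frac1{24N\kappa},\qquad B=\left\lceil p^{-1/2}\log_2(48N\kappa)\right\rceil.$$
For a budget $K\ge8B$ and $0\le t\le T=\lfloor K/(8B)\rfloor$, define
$$\beta_t=\frac{\tau K}{44}e^{-\tau(T-t)/10},\qquad b_t=\lceil\beta_t\rceil,\qquad P_t=\frac{L\beta_t^2}{2\Lambda}.\tag{5}$$
The gains do not depend on $\lambda$, and they satisfy $P_{t-1}\le P_t\le(1+\tau/4)P_{t-1}$.

As in Scaman et al. (2017), we use the Chebyshev polynomial $\mathrm{Ch}_B$ of degree $B$ to form
$$M=\mathrm{Ch}_B\!\left(\frac{2A+pI}{2-p}\right)\Big/\mathrm{Ch}_B\!\left(\frac{2+p}{2-p}\right).$$
Multiplication by $M$ takes $B$ rounds. The matrix is symmetric, and $M\mathbf 1=\mathbf 1$. The numerator has norm at most one on $\mathbf 1^\perp$, while the denominator is at least $(1+\sqrt p)^B/2\ge2^{B\sqrt p}/2$. Hence $M-J$ has spectral norm at most $\rho$.

For $P>0$, put
$$\mathcal E_P(\mathbf X)=\mathcal F(\mathbf X)-f^*+P\Psi(\mathbf X)+2\lambda^2/P.$$

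**Lemma 5** Under Assumption 1, every stack satisfies
$$\mathcal E_P(\mathbf X)\ge\frac\mu4\|\mathbf X-\mathbf X^*\|^2+\frac P2\Psi(\mathbf X),\tag{6}$$
and every component $\hat X$ of $M\mathbf X$ satisfies
$$|f(\hat X)-f^*|+\mu\|\hat X-X^*\|^2+P\Phi(\hat X)\le15\,\mathcal E_P(\mathbf X)+\lambda^2/P.\tag{7}$$

**Proof** Let $X'=2\bar X-\hat X$. We have
$$\|\hat X-\bar X\|^2\le N\rho^2\|\mathbf X-J\mathbf X\|^2\le\frac1{4\kappa}\|\mathbf X-J\mathbf X\|^2.$$

We claim that $\Phi(Y)\le2\Psi(\mathbf X)$ for $Y\in\{\bar X,\hat X,X'\}$. Each such $Y$ is a convex combination of the $X_j$ with weights at most $2/N$, which settles the shared case. In the private case, smoothness and $\|\nabla\Phi_j\|^2\le2\ell\Phi_j$ give $\Phi_j(Y)\le2\Phi_j(X_j)+\ell\|Y-X_j\|^2$. Average over $j$ and use
$$\frac1N\sum_j\|Y-X_j\|^2\le2\|\mathbf X-J\mathbf X\|^2\le\frac2p\langle\mathbf X,(I-A)\mathbf X\rangle.$$

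The claim and (4) imply $\mathcal F+\lambda\sqrt{2\Psi}\ge f^*$. Applying this at $(\mathbf X+\mathbf X^*)/2$ and using strong convexity gives
$$\mathcal F(\mathbf X)-f^*\ge\frac\mu4\|\mathbf X-\mathbf X^*\|^2-2\lambda\sqrt{\Psi(\mathbf X)}.$$
Young's inequality proves (6).

By (6), $\mu\|\hat X-X^*\|^2\le2\mu\|\mathbf X-\mathbf X^*\|^2\le8\mathcal E_P$ and $P\Phi(\hat X)\le4\mathcal E_P$. By (4), both $f^*-f(\hat X)$ and $f^*-f(X')$ are at most $P\Psi/2+\lambda^2/P$. Finally,
$$f(\hat X)+f(X')\le2f(\bar X)+L\|\hat X-\bar X\|^2\le2f^*+2\mathcal E_P+\frac\mu4\|\mathbf X-\mathbf X^*\|^2.$$
Thus $|f(\hat X)-f^*|\le3\mathcal E_P+\lambda^2/P$, and (7) follows. ∎

### 4.2 A penalty method based on a gossip model

Algorithm 1 combines gradient tracking (Pu and Nedić, 2021) with accelerated gradient sliding (Lan and Ouyang, 2022). Its inner loop is the method of similar triangles (Gasnikov and Nesterov, 2018). Put $\eta=(1-\tau)\mu/4$ and $a_k=k(k+1)/2$.

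---

**Algorithm 1** Accelerated gossip penalty method

**Input:** a budget $K\ge8B$ and a common point $X_0$. Set $\mathbf X_0=\mathbf Z_0=(X_0,\dots,X_0)$ and $\mathbf C_0=0$.

**For** $t=1,\dots,T$, with $b=b_t$:

1. Set $\mathbf Y_t=(1-\tau)\mathbf X_{t-1}+\tau\mathbf Z_{t-1}$. Agent $i$ averages $b$ stochastic gradients at $(M\mathbf Y_t)_i$. Call the resulting stack $\mathbf D_t$.

2. Set $\mathbf R_t=M(\mathbf D_t+\mathbf C_{t-1})$, $\mathbf C_t=\mathbf R_t-\mathbf D_t$, and $\mathbf G_t=\mathbf R_t+\mu(\mathbf Y_t-M\mathbf Y_t)$.

3. Define
$$\phi(\mathbf U)=P_t\Psi((1-\tau)\mathbf X_{t-1}+\tau\mathbf U),$$
$$\theta(\mathbf U)=\tau\langle\mathbf G_t,\mathbf U\rangle+\frac{\tau\mu}4\|\mathbf U-\mathbf Y_t\|^2+\frac\eta2\|\mathbf U-\mathbf Z_{t-1}\|^2.$$

4. Start from $\mathbf U_0=\mathbf W_0=\mathbf Z_{t-1}$ and $\Omega_0=\frac{\eta a_b}2\|\cdot-\mathbf Z_{t-1}\|^2$. For $k=1,\dots,b$, let $\phi_k$ be the linearization of $\phi$ at $\tilde{\mathbf U}_k=\frac{(k-1)\mathbf U_{k-1}+2\mathbf W_{k-1}}{k+1}$, and set
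$$\Omega_k=\Omega_{k-1}+k(\phi_k+\theta),\qquad\mathbf W_k=\arg\min\Omega_k,\qquad\mathbf U_k=\frac{(k-1)\mathbf U_{k-1}+2\mathbf W_k}{k+1}.$$

5. Set $\mathbf X_t=(1-\tau)\mathbf X_{t-1}+\tau\mathbf U_b$ and $\mathbf Z_t=\mathbf W_b$.

**Output:** $\hat X_i=(M\mathbf X_T)_i$.

---

Each $\Omega_k$ is an isotropic quadratic, so every agent computes its block of $\mathbf W_k$ explicitly. Since $\sum_{j\ge0}e^{-\tau j/10}\le11/\tau$, the number of rounds is at most
$$(2T+1)B+2\sum_{t=1}^Tb_t\le4BT+K/2\le K.$$

**Lemma 6** Let $\mathbf d_t=\mathbf G_t-\nabla\mathcal F(\mathbf Y_t)$. Under Assumption 1,
$$\begin{aligned}\mathcal E_{P_t}(\mathbf X_t)+\frac\mu4\|\mathbf Z_t-\mathbf X^*\|^2\le{}&(1-\tau)\Big[\mathcal E_{P_t}(\mathbf X_{t-1})+\frac\mu4\|\mathbf Z_{t-1}-\mathbf X^*\|^2\Big]+\frac{2\tau\lambda^2}{P_t}\\&-\frac{\tau\mu}4\|\mathbf Y_t-\mathbf X^*\|^2+\frac{4\tau^2}\mu\|\mathbf d_t\|^2-\tau\langle\mathbf d_t,\mathbf Z_{t-1}-\mathbf X^*\rangle.\end{aligned}$$

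**Proof** The function $\phi$ is $\Lambda'$-smooth with $\Lambda'=\tau^2P_t\Lambda\le\mu b^2/32\le\eta a_b/2$. We first prove $\min\Omega_k\ge a_k(\phi+\theta)(\mathbf U_k)$, which is trivial for $k=0$. By strong convexity of $\Omega_{k-1}$, the induction hypothesis, and $\phi\ge\phi_k$,
$$\begin{aligned}\Omega_k(\mathbf W_k)&\ge a_{k-1}(\phi_k+\theta)(\mathbf U_{k-1})+k(\phi_k+\theta)(\mathbf W_k)+\Lambda'\|\mathbf W_k-\mathbf W_{k-1}\|^2\\&\ge a_k\Big[(\phi_k+\theta)(\mathbf U_k)+\frac{\Lambda'}2\|\mathbf U_k-\tilde{\mathbf U}_k\|^2\Big]\ge a_k(\phi+\theta)(\mathbf U_k).\end{aligned}$$

The Hessian of $\Omega_b/a_b$ is $(2\eta+\tau\mu/2)I=(\mu/2)I$. Evaluating $\Omega_b/a_b$ at $\mathbf X^*$ therefore gives
$$(\phi+\theta)(\mathbf U_b)+\frac\mu4\|\mathbf Z_t-\mathbf X^*\|^2\le(\phi+\theta)(\mathbf X^*)+\frac\eta2\|\mathbf Z_{t-1}-\mathbf X^*\|^2.$$
Since $\phi(\mathbf X^*)\le(1-\tau)P_t\Psi(\mathbf X_{t-1})$ and $\eta\ge3\mu/16$, we obtain
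$$\begin{aligned}&P_t\Psi(\mathbf X_t)+\frac\mu4\|\mathbf Z_t-\mathbf X^*\|^2+\tau\langle\mathbf G_t,\mathbf U_b-\mathbf X^*\rangle+\frac{3\mu}{32}\|\mathbf U_b-\mathbf Z_{t-1}\|^2\\&\qquad\le(1-\tau)\Big[P_t\Psi(\mathbf X_{t-1})+\frac\mu4\|\mathbf Z_{t-1}-\mathbf X^*\|^2\Big]+\frac{\tau\mu}4\|\mathbf Y_t-\mathbf X^*\|^2.\end{aligned}$$

Next, $\mathbf X_t-\mathbf Y_t=\tau(\mathbf U_b-\mathbf Z_{t-1})$ and $L\tau^2=\mu/16$. Smoothness and strong convexity of $\mathcal F$ at $\mathbf Y_t$ give
$$\begin{aligned}\mathcal F(\mathbf X_t)\le{}&(1-\tau)\mathcal F(\mathbf X_{t-1})+\tau f^*-\frac{\tau\mu}2\|\mathbf Y_t-\mathbf X^*\|^2\\&+\tau\langle\nabla\mathcal F(\mathbf Y_t),\mathbf U_b-\mathbf X^*\rangle+\frac\mu{32}\|\mathbf U_b-\mathbf Z_{t-1}\|^2.\end{aligned}$$
Add the last two inequalities and use
$$-\tau\langle\mathbf d_t,\mathbf U_b-\mathbf Z_{t-1}\rangle-\frac\mu{16}\|\mathbf U_b-\mathbf Z_{t-1}\|^2\le\frac{4\tau^2}\mu\|\mathbf d_t\|^2.\qquad∎$$

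Let $\mathbb E_t$ denote expectation given the samples drawn before iteration $t$. Put $\mathbf D^*=(\nabla f_i(X^*))_i$ and
$$y_t=\mathbb E\|\mathbf Y_t-\mathbf X^*\|^2,\qquad z_t=L^2y_t+\frac{\bar\sigma^2}{b_t},\qquad c_t=\mathbb E\|\mathbf C_t+(I-J)\mathbf D^*\|^2.$$

**Lemma 7** Under Assumption 1, $\mathbf d_t=\mathbf n_t+\mathbf e_t$, where $\mathbb E_t\mathbf n_t=0$ and
$$\mathbb E\|\mathbf n_t\|^2\le\frac{\bar\sigma^2}{Nb_t},\qquad\mathbb E\|\mathbf e_t\|^2\le\rho^2(12z_t+4c_{t-1}),\qquad c_t\le\frac{c_{t-1}}4+3z_t.$$

**Proof** Take $\mathbf n_t=J(\mathbf D_t-\mathbb E_t\mathbf D_t)$. Independence gives its variance bound. Smoothness gives $\mathbb E\|\mathbf D_t-\mathbf D^*\|^2\le z_t$. By induction $J\mathbf C_t=0$, so
$$\mathbf R_t-J\mathbf D_t=(M-J)\big[\mathbf D_t-\mathbf D^*+\mathbf C_{t-1}+(I-J)\mathbf D^*\big].$$
The mean square of this stack is at most $2\rho^2(z_t+c_{t-1})$. Now
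$$\mathbf e_t=(\mathbf R_t-J\mathbf D_t)+\big[J\mathbb E_t\mathbf D_t-(\nabla f(\bar Y_t))_i\big]-\mu(M-J)\mathbf Y_t,$$
and each of the last two terms has norm at most $L\rho\|\mathbf Y_t-\mathbf X^*\|$. This proves the second bound. The third follows from $\rho\le1/4$ and
$$\mathbf C_t+(I-J)\mathbf D^*=(\mathbf R_t-J\mathbf D_t)-(I-J)(\mathbf D_t-\mathbf D^*).\qquad∎$$

**Theorem 1** Let Assumption 1 hold, let $\lambda$ satisfy (4), and let $K\ge8B$. Put $R_0=\|X_0-X^*\|$ and $\zeta^2=N^{-1}\sum_i\|\nabla f_i(X^*)\|^2$. There is an absolute constant $C$ such that every output of Algorithm 1 satisfies
$$\begin{aligned}&\mathbb E\Big[|f(\hat X_i)-f^*|+\mu\|\hat X_i-X^*\|^2+\frac{\mu K^2}\Lambda\Phi(\hat X_i)\Big]\\&\qquad\le C\left[\frac{\bar\sigma^2}{\mu NK}+\frac{\Lambda\lambda^2}{\mu K^2}+\Big(LB^2R_0^2+\frac{\zeta^2}L\Big)\exp\Big(-\frac K{128B\sqrt\kappa}\Big)\right].\end{aligned}$$

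**Proof** Let $v_t=\mathbb E[\mathcal E_{P_t}(\mathbf X_t)+\frac\mu4\|\mathbf Z_t-\mathbf X^*\|^2]$. By (6), $\mathcal E_{P_t}\le(1+\tau/2)\mathcal E_{P_{t-1}}$. Take expectations in Lemma 6, using $\tau\le1/4$ and
$$-\tau\langle\mathbf e_t,\mathbf Z_{t-1}-\mathbf X^*\rangle\le\frac{\tau\mu}8\|\mathbf Z_{t-1}-\mathbf X^*\|^2+\frac{2\tau}\mu\|\mathbf e_t\|^2.$$
The result is
$$v_t\le\Big(1-\frac\tau2\Big)v_{t-1}+\frac{2\tau\lambda^2}{P_t}+\frac{8\tau^2\bar\sigma^2}{\mu Nb_t}+\frac{4\tau}\mu\mathbb E\|\mathbf e_t\|^2-\frac{\tau\mu}4y_t.$$

Put $w_t=v_t+32\tau\rho^2c_t/\mu$. Lemma 7 gives
$$4\mathbb E\|\mathbf e_t\|^2+32\rho^2c_t\le\rho^2(144z_t+24c_{t-1}).$$
We also have $24\le32(1-\tau/2)$, $144\rho^2L^2\le\mu^2/4$, and $144\rho^2\le\tau/N$. Therefore
$$w_t\le\Big(1-\frac\tau2\Big)w_{t-1}+\frac{2\tau\lambda^2}{P_t}+\frac{9\tau^2\bar\sigma^2}{\mu Nb_t}.$$
Iterating with (5) and $\sum_{j\ge0}\tau e^{-3\tau j/10}\le4$, we get
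$$w_T\le e^{-\tau T/2}w_0+\frac{8\lambda^2}{P_T}+\frac{1584\,\bar\sigma^2}{\mu NK},\qquad P_T=\frac{\mu K^2}{2\cdot176^2\Lambda}.$$

Since $T\ge K/(16B)$, we have $\tau T/2\ge K/(128B\sqrt\kappa)$ and $\beta_0\le2B$. The latter gives $P_0\Psi(\mathbf X_0)\le LB^2R_0^2$, and hence
$$w_0\le C(LB^2R_0^2+\zeta^2/L)+2\lambda^2/P_0.$$
Finally, $e^{-\tau T/2}/P_0\le1/P_T$, and (7) completes the proof. ∎

From now on, the problem, the network, and $X_0$ are fixed. Constants $C$ may depend on them, but not on $K$.

We will run Algorithm 1 for $K'\ge8B$ rounds on auxiliary objectives $\tilde f_i$ that are $L$-smooth and $\mu$-strongly convex, with mean noise variance $\tilde\sigma^2$. Let $X^\circ$ minimize their average $\tilde f$ on $S$. Lemma 1(1) gives $\|X^\circ-X^*\|\le\|\nabla\tilde f(X^*)-\nabla f(X^*)\|/\mu$. Under Assumption 2, Lemma 1(4) allows the choice $\lambda=\gamma\|\nabla\tilde f(X^\circ)\|$. Theorem 1 thus yields
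$$\mathbb E\big[|\tilde f(\hat X_i)-\tilde f(X^\circ)|+\|\hat X_i-X^\circ\|^2+K'^2\Phi(\hat X_i)\big]\le C\left[\frac{\tilde\sigma^2}{K'}+\frac{1+\max_l\|\nabla\tilde f_l(X^*)\|^2}{K'^2}\right].\tag{8}$$

### 4.3 An asymptotically efficient distributed algorithm

Define
$$V_K=\frac1{NK}\sum_{i=1}^N\sum_{k=1}^K\varepsilon_i(X^*,\xi_i(k)),\qquad X_K^\sharp=\psi(V_K),\qquad\Sigma=\frac1N\sum_i\mathrm{Cov}\big(\nabla F_i(X^*,\xi_i)\big).$$
We call $X_K^\sharp$ the *ideal estimator*. It solves the true constrained problem, perturbed only by the mean noise of all $NK$ samples at $X^*$. Perturbations of this kind underlie the asymptotic theory of empirical risk minimization (King and Rockafellar, 1993). The agents cannot compute $X_K^\sharp$, but they can approach it to a higher order.

Set
$$K'=\lceil K^{2/3}\rceil,\qquad s=K^{1/3},\qquad q=1-\frac1{4\kappa},\qquad Q=\left\lceil\frac{\ln K}{\ln(1/q)}\right\rceil,$$
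$$k_j=\left\lceil\frac{(K-(Q+2)K')\,q^{-j}}{\sum_{l=1}^Qq^{-l}}\right\rceil,\qquad\hat K=\sum_{j=1}^Qk_j,\qquad\pi_j=\frac{k_j}{\hat K}.$$
We take $K$ large enough that $K'\ge\max\{8B,Q\}$ and $(Q+2)K'\le K/2$. Then
$$C^{-1}q^{-j}\le k_j\le Cq^{-j},\qquad C^{-1}K\le q^{-Q}\le CK,\qquad0\le K-\hat K\le CQK'.\tag{9}$$

---

**Algorithm 2** Pooled gradients with a dilated correction

Set $X_{i,1}=X_0$ for all $i$.

**For** $j=1,\dots,Q$:

1. Agent $i$ averages its next $k_j$ stochastic gradients at $X_{i,j}$, obtaining $G_{i,j}$.

2. Run Algorithm 1 for $K'$ rounds on the noiseless objectives $\langle G_{i,j},X\rangle+\frac L2\|X-X_{i,j}\|^2$. Call the outputs $X_{i,j+1}$.

**Pooling:** Agent $i$ forms $\tilde X_i=\sum_j\pi_jX_{i,j}$ and $\tilde G_i=\sum_j\pi_jG_{i,j}$.

**Correction:** Run Algorithm 1 for $K'$ rounds, with fresh samples, on
$$\tilde f_i(X)=\Big(1-\frac1s\Big)\langle\tilde G_i,X\rangle+\frac1{s^2}\,\mathbb E_{\xi_i}F_i\big(\tilde X_i+s(X-\tilde X_i),\xi_i\big).\tag{10}$$

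**Output:** the outputs $\hat X_i$ of the last run.

---

Every call of Algorithm 1 starts from $X_0$ and uses the original parameters $\mu$ and $L$. The total cost is at most $\hat K+(Q+1)K'\le K$ rounds.

The loop simulates a projected gradient method with growing batches (cf. Friedlander and Schmidt, 2012). The correction plays the role of a one-step Newton estimator (van der Vaart, 1998; Bassett and Deride, 2022). Related devices are finite-difference curvature estimates (Venter, 1967) and the anchored gradients of Frostig et al. (2015), who evaluate a sample at two points.

The dilation (10) needs no Hessian estimate and uses each sample once. It preserves $\mu$ and $L$ and divides the noise variance by $s^2$, so a vanishing fraction of the budget suffices to minimize it.

Write $E_{i,j}=G_{i,j}-\nabla f_i(X_{i,j})$. The next lemma shows that the sampling points lie asymptotically in the directions where Lemma 2 gives a linearization.

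**Lemma 8** Let Assumptions 1 and 2 hold, together with (a) or (b) of Lemma 2. The variables $\sqrt{k_j}\|X_{i,j}-X^*\|$, over all large $K$ and all $i$ and $j\le Q$, are square-UI. Moreover, there is a sequence $\epsilon_j\to0$, independent of $K$, such that
$$\|\Pi(X_{i,j}-X^*)\|_2+\|r_i(X_{i,j}-X^*)\|_2\le\epsilon_j/\sqrt{k_j}.\tag{11}$$

**Proof** Put $X_1^\circ=X_0$, and let
$$X_{j+1}^\circ=\mathrm{proj}_S\Big(\frac1N\sum_i\big(X_{i,j}-G_{i,j}/L\big)\Big)$$
be the exact solution of the problem in step 2. Define
$$x_j=\|X_j^\circ-X^*\|,\qquad\delta_j=\max_i\|X_{i,j}-X_j^\circ\|,\qquad\nu_j=\max_i\|E_{i,j}\|.$$
The map $X\mapsto X-\nabla f(X)/L$ is $(1-1/\kappa)$-Lipschitz, and $X^*=\mathrm{proj}_S(X^*-\nabla f(X^*)/L)$. These facts, and (8) with $\tilde\sigma=0$, give the pathwise bounds
$$x_{j+1}\le\Big(1-\frac1\kappa\Big)x_j+2\delta_j+\frac{\nu_j}L,\qquad\delta_{j+1}\le\frac C{K'}(1+x_j+\delta_j+\nu_j).$$
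For large $K$, the quantity $u_j=x_j+4\delta_j$ therefore satisfies $u_{j+1}\le qu_j+C\nu_j+C/K'$. Iterating, and using (9) and $\sqrt{k_j}\le K'$, we obtain
$$\sqrt{k_j}\,u_j\le C+C\sum_{l<j}q^{(j-l)/2}\sqrt{k_l}\,\nu_l.\tag{12}$$
Since $\|\nu_l\|_2\le C/\sqrt{k_l}$, it follows that $\|u_j\|_2\le C/\sqrt{k_j}$ and $\|\delta_j\|_2\le C/K'\le Ck_j^{-2/3}$.

We next show that $\{\sqrt{k_j}\nu_j\}$ is square-UI. The points $X_{i,j}$ are bounded in mean square, so they lie outside a large fixed ball with uniformly small probability. By the conditional variance bound, that event contributes uniformly little to $k_j\mathbb E\|E_{i,j}\|^2$. For $X$ in the closed ball, the noises $\varepsilon_i(X,\cdot)$ form a compact subset of $L^2$, so their norms are square-UI. Lemma 3(3), applied conditionally on $X_{i,j}$, proves the claim. By (12) and Lemma 3(1), $\{\sqrt{k_j}u_j\}$ is square-UI, which is the first assertion.

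For $j\ge2$, the optimality condition in step 2 shows that $X_j^\circ=\psi(W_j)$, where
$$W_j=\frac1N\sum_i\big[G_{i,j-1}+L(X_j^\circ-X_{i,j-1})\big]-\nabla f(X_j^\circ).$$
We have $\|W_j\|\le\nu_{j-1}+2L(u_j+u_{j-1})$, so $\{\sqrt{k_j}\|W_j\|\}$ is square-UI. By (3),
$$\|\Pi(X_{i,j}-X^*)\|\le\delta_j+\|W_j\|\,\omega(\|W_j\|),$$
$$\|r_i(X_{i,j}-X^*)\|\le L\|\Pi(X_{i,j}-X^*)\|+u_j\,\omega(u_j).$$
Lemma 3(2) with $t=k_j^{-1/2}\le Cq^{j/2}$ gives (11). The case $j=1$ affects only $\epsilon_1$. ∎

**Lemma 9** Under the hypotheses of Lemma 8, let $\tilde f$ be the average of the functions (10). Then $\Delta_K=\nabla\tilde f(X_K^\sharp)-\nabla f(X_K^\sharp)-V_K$ satisfies $\|\Delta_K\|_2=o(K^{-1/2})$.

**Proof** Put $U_i=(X_K^\sharp-X^*)-(1-1/s)(\tilde X_i-X^*)$. Then
$$\nabla\tilde f_i(X_K^\sharp)=\Big(1-\frac1s\Big)\tilde G_i+\frac1s\nabla f_i(X^*+sU_i).$$
Expand every gradient by the definition of $r_i$. The constant and linear terms cancel, leaving
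$$\nabla\tilde f_i(X_K^\sharp)-\nabla f_i(X_K^\sharp)=\Big(1-\frac1s\Big)\sum_j\pi_j\big[E_{i,j}+r_i(X_{i,j}-X^*)\big]+\frac{r_i(sU_i)}s-r_i(X_K^\sharp-X^*).\tag{13}$$

*Remainders.* By (9),
$$\sum_j\frac{\pi_j}{\sqrt{k_j}}\le\frac C{\sqrt K},\qquad\sum_j\frac{\pi_j\epsilon_j}{\sqrt{k_j}}\le\frac CK\sum_{j\le Q}\epsilon_jq^{-j/2}=o(K^{-1/2}).$$
Lemma 8 thus shows that $\sum_j\pi_jr_i(X_{i,j}-X^*)$ and $\Pi(\tilde X_i-X^*)$ are $o(K^{-1/2})$ in $L^2$, and that $\{\sqrt K\|\tilde X_i-X^*\|\}$ is square-UI.

By Lemma 3, $\{\sqrt K\|V_K\|\}$ is square-UI. Hence so are $\{\sqrt K\|X_K^\sharp-X^*\|\}$ and $\{\sqrt K\|U_i\|\}$. By (3) and Lemma 3(2), each of $\Pi(X_K^\sharp-X^*)$, $r_i(X_K^\sharp-X^*)$, and $\Pi U_i$ is $o(K^{-1/2})$ in $L^2$. Finally,
$$\|r_i(sU_i)\|/s\le L\|\Pi U_i\|+\|U_i\|\,\omega(s\|U_i\|),$$
which is $o(K^{-1/2})$ in $L^2$ because $s/\sqrt K\to0$.

*Noise.* Let $E_{i,j}^*$ be the mean of $\varepsilon_i(X^*,\cdot)$ over batch $j$, and put $\upsilon_i(X)=\mathbb E\|\varepsilon_i(X,\xi_i)-\varepsilon_i(X^*,\xi_i)\|^2$. The point $X_{i,j}$ depends only on earlier batches. Orthogonality of martingale differences gives
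$$\mathbb E\Big\|\sum_j\pi_j(E_{i,j}-E_{i,j}^*)\Big\|^2=\frac1{\hat K}\sum_j\pi_j\,\mathbb E\upsilon_i(X_{i,j}).\tag{14}$$
The function $\upsilon_i$ is bounded and tends to zero at $X^*$. So for every $a>0$ there is $C_a$ with $\upsilon_i(X)\le a+C_a\|X-X^*\|^2$. Since $\sum_j\pi_j/k_j=Q/\hat K\to0$, expression (14) is $o(1/K)$.

Moreover, $N^{-1}\sum_{i,j}\pi_jE_{i,j}^*=V_{\hat K}$, and
$$\mathbb E\|V_{\hat K}-V_K\|^2=\frac{\mathrm{tr}\,\Sigma}N\Big(\frac1{\hat K}-\frac1K\Big)\le\frac{CQK'}{K^2},\qquad\mathbb E\|V_K/s\|^2\le\frac C{s^2K}.\tag{15}$$
Both quantities are $o(1/K)$. Averaging (13) over $i$ completes the proof. ∎

We can now prove the main theorem. By Lemma 1(2), its regularity hypothesis holds for almost every linear perturbation of the objective. Such perturbations preserve Assumptions 1 and 2.

**Theorem 2** Let Assumptions 1 and 2 hold. Suppose that the problem is regular, or that every $\nabla f_i$ is differentiable at $X^*$. As $K\to\infty$, every output $\hat X_i$ of Algorithm 2 has the following properties:

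(1) It matches the ideal estimator:
$$\mathbb E\big[\|\hat X_i-X_K^\sharp\|^2+|f(\hat X_i)-f(X_K^\sharp)|\big]=o(1/K),\qquad\mathbb E\,\mathrm{dist}(\hat X_i,S)=O(K^{-4/3}).$$
In particular, $\limsup NK\,\mathbb E|f(\hat X_i)-f^*|\le\bar\sigma^2/(2\mu)$.

(2) If the problem is regular, then $\sqrt{NK}(\hat X_i-X^*)$ converges in distribution to $\mathcal N(0,\Gamma\Sigma\Gamma^{\mathrm T})$, and
$$NK\,\mathbb E\|\hat X_i-X^*\|^2\to\mathrm{tr}(\Gamma\Sigma\Gamma^{\mathrm T}),\qquad NK\,\mathbb E|f(\hat X_i)-f^*|\to\tfrac12\mathrm{tr}(\Gamma\Sigma).$$

(3) If the $f_i$ have Lipschitz Hessians, and the noise is mean-square Lipschitz in $X$ with uniformly bounded fourth moments, then $\mathbb E\|\hat X_i-X_K^\sharp\|^2=O(K^{-4/3}\ln K)$. Regularity is not needed for this item.

**Proof** Condition on the samples used before the correction. The functions (10) are $L$-smooth and $\mu$-strongly convex, with noise variances at most $\sigma_i^2/s^2$. Also,
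$$\|\nabla\tilde f_i(X^*)\|\le\|\tilde G_i\|+\|\nabla f_i(X^*)\|+L\|\tilde X_i-X^*\|,$$
and the right-hand side is bounded in $L^2$. Let $X^\circ$ minimize $\tilde f$ on $S$. Inequality (8) gives
$$\mathbb E\big[|\tilde f(\hat X_i)-\tilde f(X^\circ)|+\|\hat X_i-X^\circ\|^2+K'^2\Phi(\hat X_i)\big]\le CK^{-4/3}.\tag{16}$$
The error bound now gives the estimate for $\mathrm{dist}(\hat X_i,S)$. By (16), Lemma 1(1), and Lemma 9,
$$\mathbb E\big[\|\hat X_i-X_K^\sharp\|^2+|\tilde f(\hat X_i)-\tilde f(X_K^\sharp)|\big]\le C\big(K^{-4/3}+\mathbb E\|\Delta_K\|^2\big)=o(1/K).\tag{17}$$

The function $\tilde f-f$ is $2L$-smooth and has gradient $V_K+\Delta_K$ at $X_K^\sharp$. Hence
$$|f(\hat X_i)-f(X_K^\sharp)|\le|\tilde f(\hat X_i)-\tilde f(X_K^\sharp)|+\|V_K+\Delta_K\|\,\|\hat X_i-X_K^\sharp\|+L\|\hat X_i-X_K^\sharp\|^2.$$
Its expectation is $o(1/K)$ by the Cauchy–Schwarz inequality. Lemma 1(1) with $\tilde f=f$ gives $0\le f(X_K^\sharp)-f^*\le\|V_K\|^2/(2\mu)$. Since $\mathrm{Cov}(V_K)=\Sigma/(NK)$ and $\mathrm{tr}\,\Sigma\le\bar\sigma^2$, item (1) follows.

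For a regular problem, $\psi(V)=X^*-\Gamma V+o(\|V\|)$. Lemma 1(3) then gives
$$f(\psi(V))-f^*=\int_0^1\langle V,\psi(tV)-\psi(V)\rangle\,dt=\tfrac12\langle V,\Gamma V\rangle+o(\|V\|^2).$$
The two remainders are globally $O(\|V\|)$ and $O(\|V\|^2)$. By Lemma 3(2), at $V=V_K$ they are $o(K^{-1/2})$ in $L^2$ and $o(1/K)$ in $L^1$, respectively. In particular,
$$\hat X_i=X^*-\Gamma V_K+o(K^{-1/2})\quad\text{in }L^2.\tag{18}$$
The central limit theorem and the covariance of $V_K$ give item (2).

Under the hypotheses of item (3), we may take $\Pi=0$ and $\|r_i(U)\|\le C\|U\|^2$. The fourth-moment bound gives $\|\nu_j\|_4\le C/\sqrt{k_j}$ and $\|V_K\|_4\le C/\sqrt K$. By (12), $\|u_j\|_4\le C/\sqrt{k_j}$, and so $\|U_i\|_4\le C/\sqrt K$. The three remainder terms in (13) then have $L^2$ norms $O(Q/K)$, $O(s/K)$, and $O(1/K)$, while expression (14) is $O(Q/K^2)$. Together with (15), this gives $\mathbb E\|\Delta_K\|^2=O(K^{-4/3}\ln K)$. Substitution into (17) proves item (3). ∎

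### 4.4 A matching lower bound

We follow the perturbation method of Duchi and Ruan (2021) and Davis et al. (2024), using only differentiability of $\psi$ at zero. Let $e_i(\xi)=\varepsilon_i(X^*,\xi)$. For small $\Theta$ in the range of $\Sigma$, reweight the law of $\xi_i$ by the density
$$\varpi_{i,\Theta}=1+\tfrac14\tanh\big(4\langle\Theta,e_i\rangle\big)-\tfrac14\mathbb E\tanh\big(4\langle\Theta,e_i\rangle\big)\in[1/2,3/2].$$
Let $\mathbb E_\Theta$, $f_\Theta$, and $X_\Theta$ be the resulting expectation, objective, and constrained minimizer.

We use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) in the following form. Let a model be differentiable in quadratic mean at $0$ with nonsingular Fisher information $\mathcal I$, and let $\Theta\mapsto X_\Theta$ have derivative $\mathcal D$ at $0$. For any estimators $\hat X_K$ based on $K$ independent observations, and any nonnegative, even, convex loss $\mathcal L$,
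$$\lim_{c\to\infty}\liminf_{K\to\infty}\sup_{\|\Theta\|\le c/\sqrt K}\mathbb E_\Theta\,\mathcal L\big(\sqrt K(\hat X_K-X_\Theta)\big)\ge\int\mathcal L\,d\mathcal N(0,\mathcal D\mathcal I^{-1}\mathcal D^{\mathrm T}).\tag{19}$$

**Theorem 3** Let Assumption 1 hold, let the problem be regular with $\Sigma\ne0$, and let the noise be mean-square Lipschitz in $X$. Let $\hat X_K$ be any estimators based on all $NK$ samples and on full knowledge of the $F_i$ and $S$. Then
$$\lim_{c\to\infty}\liminf_{K\to\infty}\sup_{\|\Theta\|\le c/\sqrt K}NK\,\mathbb E_\Theta\|\hat X_K-X_\Theta\|^2\ge\mathrm{tr}(\Gamma\Sigma\Gamma^{\mathrm T}).$$
For every $\varrho>\|\nabla f(X^*)\|$, we also have
$$\lim_{c\to\infty}\liminf_{K\to\infty}\sup_{\|\Theta\|\le c/\sqrt K}NK\,\mathbb E_\Theta\big[f_\Theta(\hat X_K)-f_\Theta(X_\Theta)+\varrho\,\mathrm{dist}(\hat X_K,S)\big]\ge\tfrac12\mathrm{tr}(\Gamma\Sigma).$$

**Proof** Dominated convergence gives, in $L^2$,
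$$\varpi_{i,\Theta}=1+\langle\Theta,e_i\rangle+o(\|\Theta\|),\qquad\sqrt{\varpi_{i,\Theta}}=1+\tfrac12\langle\Theta,e_i\rangle+o(\|\Theta\|).$$
The model for one observation $(\xi_1,\dots,\xi_N)$ is therefore differentiable in quadratic mean, with score $\sum_ie_i(\xi_i)$. Its information $N\Sigma$ is nonsingular on the range of $\Sigma$.

The gradient perturbation is
$$\nabla f_\Theta(X)-\nabla f(X)=\frac1N\sum_i\mathbb E\big[(\varpi_{i,\Theta}-1)\,\varepsilon_i(X,\xi_i)\big].$$
Its supremum norm and its Lipschitz constant are $O(\|\Theta\|)$, and its value at $X^*$ is $\Sigma\Theta+o(\|\Theta\|)$. Thus $f_\Theta$ is smooth and strongly convex for small $\Theta$. Let $\psi_\Theta$ be its solution map. The point $X=\psi_\Theta(W)$ satisfies $X=\psi(W+\nabla f_\Theta(X)-\nabla f(X))$, so
$$\psi_\Theta(W)=X^*-\Gamma(W+\Sigma\Theta)+o(\|W\|+\|\Theta\|).\tag{20}$$
Hence $\mathcal D=-\Gamma\Sigma$ and $\mathcal D\mathcal I^{-1}\mathcal D^{\mathrm T}=\Gamma\Sigma\Gamma^{\mathrm T}/N$. The squared loss in (19) gives the first bound.

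For the second bound, apply Lemma 1(4) to $f_\Theta+\langle W,\cdot\rangle$, and evaluate its minimum by Lemma 1(3) and (20). For small $W$ and $\Theta$, uniformly in $X$,
$$f_\Theta(X)-f_\Theta(X_\Theta)+\varrho\,\mathrm{dist}(X,S)\ge-\langle W,X-X_\Theta\rangle-\tfrac12\langle W,\Gamma W\rangle-o(\|W\|^2+\|\Theta\|^2).$$
Take $W=-w/\sqrt{NK}$ with $\|w\|\le a$. For $\|\Theta\|\le c/\sqrt K$, the left-hand side times $NK$ is then at least $\mathcal L_a(\sqrt{NK}(X-X_\Theta))-o(1)$, where
$$\mathcal L_a(Z)=\max_{\|w\|\le a}\big\{\langle w,Z\rangle-\tfrac12\langle w,\Gamma w\rangle\big\}.$$
This loss is nonnegative, even, and convex. With $\Xi\sim\mathcal N(0,\Sigma)$, inequality (19) gives the lower bound
$$\mathbb E\mathcal L_a(\Gamma\Xi)\ge\tfrac12\mathbb E\big[\langle\Xi,\Gamma\Xi\rangle1_{\|\Xi\|\le a}\big].$$
Letting $a\to\infty$ completes the proof. ∎

**Remark 1** (Convergence rate) In Theorem 1, the term $\chi_2/(\mu K)$ of (1) is replaced by $\Lambda\lambda^2/(\mu K^2)$. For shared constraints, the spectral gap enters only the exponentially decaying term. Without constraints we may take $\lambda=0$, and the statistical term has no factor $\ln(1/\epsilon)$, unlike that of Sun and Yuan (2026). The constant in Theorem 2 depends neither on the graph nor on the penalties chosen to describe $S$.

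**Remark 2** (Optimality) By (18) and Le Cam's third lemma, $\sqrt{NK}(\hat X_i-X_\Theta)$ has the same Gaussian limit under every alternative $\Theta=\Theta_0/\sqrt K$. Thus Algorithm 2 does not attain the constants of Theorem 3 at the expense of nearby problems.

**Remark 3** (Complexity and scope) Each agent stores a bounded number of $n\times m$ matrices. The algorithms need $K$, $N$, $\mu$, $L$, $\ell$, and $p$, but not $\bar\sigma$, $\lambda$, $\gamma$, or a Slater point. Theorem 2 concerns a fixed problem and network, and we do not claim that its remainder is uniform over problems.

Table 1 compares the results.

**Table 1** Guarantees for strongly convex stochastic problems

| Reference | Distributed | Constraints | Access to constraints | Leading term |
|---|---|---|---|---|
| Xia et al. (2023) | Yes | Convex, shared | Penalty gradients | Order $(\bar\sigma^2/N+\chi_2)/(\mu K)$ |
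| Sun and Yuan (2026) | Yes | None | Not applicable | Optimal order up to logarithms |
| Zhao et al. (2022) | Yes | Linear | Exact subproblems | Efficient |
| Duchi and Ruan (2021) | No | Smooth, nondegenerate | Exact subproblems, manifold steps | Efficient |
| Davis et al. (2024) | No | With a smooth active manifold | Projections | Efficient |
| Theorem 2 | Yes | Convex, shared or private, with an error bound | Penalty gradients | Efficient for almost every linear perturbation |

## 5 Examples

Both examples are analytical. We take $F_i(X,\xi_i)=\frac12\|X-\xi_i\|^2$, where the entries of $\xi_i$ are uncorrelated with variance $\varsigma^2$, and put $Y=N^{-1}\sum_i\mathbb E\xi_i$. Let $g_i$ be the signed distance function of $S$, and let $h_i=0$. Assumptions 1 and 2 hold for any connected gossip network, with
$$\mu=L=1,\qquad\Sigma=\varsigma^2I,\qquad\bar\sigma^2=\varsigma^2nm,\qquad\psi(V)=\mathrm{proj}_S(Y-V).$$
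The problem is regular for almost every $Y$.

**Example 1** (A constraint lowers the error) Let $S$ be a nuclear-norm ball, and let $Y\notin S$. The projection soft-thresholds the singular values of $Y$ at a level that depends continuously on $Y$. Suppose that $r$ singular values lie strictly above this level and the others lie strictly below it. Then $\psi(V)$ has rank $r$ for small $V$.

For a regular problem, the range of $\Gamma$ thus lies in the tangent space of the rank-$r$ matrices, which has dimension $r(n+m-r)$. Since $\Gamma$ has operator norm at most one, Theorem 2 gives
$$\mathbb E|f(\hat X_i)-f^*|\le\frac{\varsigma^2r(n+m-r)+o(1)}{2NK}.$$
Without the constraint, the efficient value is $\varsigma^2nm/(2NK)$. For $n=m$ and fixed $r$, the constraint lowers the leading term by a factor of order at least $n$.

**Example 2** (No active manifold) Let $X=(x,y)\in\mathbb R^{1\times2}$, let $(t_l)$ be a dense sequence in $[-1,1]$, and set
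$$S=\Big\{(x,y):\ y\ge\tfrac12x^2+\sum_{l\ge1}2^{-l}|x-t_l|\Big\}.$$
The corners of the boundary arc over $(-1,1)$ are countable and dense, so its remaining points have positive length. For each $t>0$, the projection maps the curve $\{\mathrm{dist}(\cdot,S)=t\}$ onto the boundary and does not increase length. By the coarea formula, the points $Y\notin S$ that project to a non-corner point of this arc form a set of positive area.

For such $Y$, the outward normals are continuous at $X^*$. The values of $\psi$ near zero therefore cover a boundary arc around $X^*$, and that arc contains corners. No smooth manifold in $S$ contains these values, so there is no active manifold. Theorems 2 and 3 nevertheless give the exact constant for almost every such $Y$.

## 6 Conclusions

For smooth strongly convex problems with smooth convex penalties and Slater's condition, the constraints add only $O(K^{-2})$ to the error of a suitable gossip method. With mean-square continuous noise and a global error bound, pooling the gradients and minimizing a dilated objective gives the exact leading term $\mathrm{tr}(\Gamma\Sigma)/(2NK)$ for almost every linear perturbation of the objective. For mean-square Lipschitz noise, no estimator improves this term in the local minimax sense. We leave open the best remainder in Theorem 2 and the exact constant for problems that are not regular.
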